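# Weighing Timed Languages at a Fixed Precision: No Algorithm Approximates the Capacitive Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth of a timed language is the number of bits per time unit that its words carry for an observer of precision $\varepsilon$. It has a capacitive version, relevant to transmission, and an entropic version, relevant to compression. Existing algorithms determine it for meager and obese timed automata as $\varepsilon\to0$. We show that at a fixed precision the two versions differ in computability. No algorithm approximates, to a requested accuracy, the capacitive bandwidth at $\varepsilon=1$ of a deterministic timed automaton with two letters and arbitrarily many clocks. If the alphabet is part of the input, no fixed additive error can be guaranteed. In contrast, the entropic bandwidth of every timed automaton, at every rational precision, can be computed to any accuracy.

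## 1 Introduction

The growth rate of a regular language is the logarithm of a spectral radius [12]. It gives both the best compression rate for the words of the language and the best transmission rate using them. Once the observer may confuse different words, these become two questions. Compression asks for a small set approximating every word, and transmission asks for a large set of distinguishable words. They lead to the $\varepsilon$-entropy and the $\varepsilon$-capacity of Kolmogorov and Tikhomirov [21]. The second also leads to Shannon's zero-error capacity [25].

Jacobo Inclán, Degorre and Asarin [19] brought both notions to timed languages [4], measured them per time unit, and related the resulting *bandwidths* to coding with bounded delay. Asarin, Degorre, Dima and Jacobo Inclán state the main challenge of this line of research in [8, Eq. (1)]: to compute the bandwidth of a given timed automaton observed with a precision $\varepsilon>0$.

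The published answers concern small $\varepsilon$. Timed automata are **meager**, **normal** or **obese**, with bandwidth $O(1)$, $\Theta(\log 1/\varepsilon)$ or $\Theta(1/\varepsilon)$ respectively [6]. For a deterministic meager automaton, the bandwidth is eventually a computable constant [7]. For an obese automaton, the coefficient of $1/\varepsilon$ is computable [8]. In both cases a single number describes both versions of the bandwidth.

In this paper we settle the challenge for a prescribed precision.

- **The capacitive bandwidth cannot be approximated.** This holds at $\varepsilon=1$, already for deterministic meager automata over two letters, and also for deterministic obese automata over three letters (Thm. 2, Cor. 1). The number of clocks is part of the input.
- **The entropic bandwidth is computable** to any accuracy, for all timed automata and all rational $\varepsilon$ (Thm. 3).

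The negative result comes from a feature of the pseudo-distance on timed words. A clock reset periodically carries a real offset through a whole word, and an observer can compare the offsets of two words. By placing an event in a gap, we can make two words distinguishable only when their offsets are *close*. Thus agreement, and not only disagreement, can help a receiver. We use this to force parts of a codeword to share information. Suitable sharing constraints force a nearly optimal code to describe permutations of its own coordinates. The undecidability theorem of Bowen, Chapman, Lubotzky and Vidick [10,11], which we use as a black box, then applies.

Uncomputable capacities are known in other models, including finite-state stochastic channels [13] and Gaussian networks [27]. The closest work is [26], on quantum capacity. It starts from the same theorem, and it already lets the positions of a block be the points of a finite action, with each letter proposing local data. Our reduction shares that starting point. It also uses the rainbow Ramsey graphs of Alon and Lubetzky [3], which build on [14,17,1], and the spreading of symbols along an expander [2]. The positive result combines a variant of digitization [18] with the classical link between covering and fractional covering [22,24].

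The paper is organized as follows. Sect. 2 recalls the tools and Sect. 3 states the problem. Sect. 4 gives the reduction for the capacitive bandwidth, and Sect. 5 treats the entropic one. We conclude in Sect. 6. The longer proofs are in the Appendix.

## 2 Background on timed automata, entropy and subgroup tests

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. Boolean operations on bit vectors act coordinatewise, and $|Z|$ is the number of ones in $Z$.

**Timed automata.** A *timed word* over $\Sigma$ is a sequence $(a_1,t_1)\dots(a_n,t_n)$ of letters with dates $0\le t_1\le\dots\le t_n$. Its duration is $t_n$. For a timed language $L$, the words of duration at most $T$ form $L_T$.

We use timed automata (TA) as in [4,8]. Their constraints compare clocks, or differences of clocks, with integers. A TA is *deterministic* if it has one initial state and at most one run on each timed word. The untimed language of a TA is effectively regular [4,9]. All languages below are assumed nonempty.

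**Entropy.** We write $H$ for Shannon entropy and $h$ for binary entropy. We need four standard facts.

**(E1)** If $Z,Z'\in\{0,1\}^N$ are random and $\mathbb E|Z\oplus Z'|\le\theta N$ with $\theta\le1/2$, then $H(Z\mid Z')\le h(\theta)N$.

**(E2)** If $Z\in\{0,1\}^N$ and $H(Z\mid Y)\ge(1-\theta)N$, then one can adjoin a uniform $U\in\{0,1\}^N$, independent of $Y$, with $\mathbb E|Z\oplus U|\le\sqrt\theta N$. This is Marton's inequality [23], applied to each value of $Y$ and averaged.

**(E3)** Let $V\in\{0,1\}^n$ be uniform, and obtain $V'$ by flipping each bit independently with probability $3/4$. Every $F:\{0,1\}^n\to\{0,1\}$ differs from some coordinate, or negated coordinate, on at most a fraction
$$K_0\big(3/4-\Pr[F(V)\ne F(V')]\big)$$
of its inputs, where $K_0$ is an absolute constant.

This is the Friedgut–Kalai–Naor theorem [15], used as in [20]. Let $w_i$ be the Fourier weight of $(-1)^F$ on level $i$. The theorem bounds the fraction by $O(1-w_1)$, and
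$$\Pr[F(V)\neq F(V')]=\tfrac12\Big(1-\sum_i(-\tfrac12)^iw_i\Big)\le\tfrac34-\tfrac3{16}(1-w_1).$$

**(E4)** Suppose that the least number of members of a set family needed to cover a finite nonempty set $Z$ is $N$. Then some probability distribution on $Z$ gives every member mass at most $(1+\ln\#Z)/N$. This follows from [22] and linear programming duality.

**Subgroup tests.** A *test* is a triple $(S,W,\mathcal T)$. Here $S$ is a finite set of generators, $W\supseteq S\cup\{1\}$ is a finite prefix-closed set of reduced words in the free group on $S$, and $\mathcal T$ is a family of subsets of $W$.

A *finite action* $\sigma$ assigns a permutation of some $[n]$ to each generator, and hence to each group word. The *type* of $i\in[n]$ is $\{w\in W:\sigma(w)i=i\}$. The point $i$ is *good* if its type is in $\mathcal T$. The *value* of the test is the supremum, over finite actions, of the fraction of good points.

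**Theorem 1** ([10, Thm. 7.3] with [11, Thm. 1.1]). *From a Turing machine $\mathcal M$ one can compute a test and a rational $\lambda>0$ such that the value is $1$ if $\mathcal M$ halts, and at most $1-\lambda$ otherwise.*

In [10] a test draws one of finitely many challenges at random. Each challenge inspects which words of a finite list fix the point. To get our form, let $W$ contain all the lists, and let $\mathcal T$ consist of the types that pass every challenge of positive probability. The fraction of bad points then lies between the failure probability and a constant multiple of it.

## 3 Bandwidth at a fixed precision and the main problem

**Definition 1** ([5]). For $u=(a_1,t_1)\dots(a_n,t_n)$ and $v=(b_1,s_1)\dots(b_m,s_m)$, put
$$\overrightarrow d(u,v)=\max_i\min_j\{|t_i-s_j|:a_i=b_j\},\qquad d(u,v)=\max\big(\overrightarrow d(u,v),\overrightarrow d(v,u)\big),$$
with $\min\emptyset=\infty$ and $\max\emptyset=0$.

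A set is *$\varepsilon$-separated* if its distinct elements are at distance $>\varepsilon$. An *$\varepsilon$-net* for $L$ is a set of arbitrary timed words such that every word of $L$ is at distance $\le\varepsilon$ from one of them. Let $\mathcal C_\varepsilon(L)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $L$. Let $\mathcal H_\varepsilon(L)$ be the logarithm of the least size of an $\varepsilon$-net.

**Definition 2** ([19]). The *capacitive* and *entropic bandwidths* of a TA $\mathcal A$ with language $L$ are
$$\mathcal{BC}_\varepsilon(\mathcal A)=\limsup_{T\to\infty}\frac{\mathcal C_\varepsilon(L_T)}T,\qquad \mathcal{BH}_\varepsilon(\mathcal A)=\limsup_{T\to\infty}\frac{\mathcal H_\varepsilon(L_T)}T.$$

They satisfy $\mathcal{BH}_\varepsilon\le\mathcal{BC}_\varepsilon\le\mathcal{BH}_{\varepsilon/2}$.

**Main Problem.** *Given a TA $\mathcal A$ and rationals $\varepsilon,\eta>0$, compute $\mathcal{BC}_\varepsilon(\mathcal A)$, respectively $\mathcal{BH}_\varepsilon(\mathcal A)$, with error at most $\eta$.*

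## 4 Uncomputability of the capacitive bandwidth

### 4.1 Key systems

The reduction passes through an untimed coding problem. Maps on an alphabet are applied to words letter by letter.

**Definition 3.** A *key system* consists of a finite nonempty alphabet $\Gamma$ and $k\ge1$ triples $(f_j,g_j,z_j)$ of maps on $\Gamma$. A code $C\subseteq\Gamma^n$ is *admissible* if for each $j$ there is a map $P_j$ on $C$ such that, for all $u,v\in C$:

1. if $f_j(u)=f_j(v)$ or $g_j(u)=g_j(v)$, then $P_j(u)=P_j(v)$;
2. if $P_j(u)=P_j(v)$ and $z_j(u)=z_j(v)$, then $u=v$.

The *rate* $R$ of the system is the supremum of $(\log\#C)/n$ over admissible codes.

Thus $P_j$ is common information of $f_j$ and $g_j$ in the sense of Gács and Körner [16], and together with $z_j$ it identifies the codeword. A concatenation of admissible codes is admissible: take the tuple of their maps $P_j$.

### 4.2 From subgroup tests to key systems

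A letter will hold data bits $x,y_s$ and labels $a_w$. In the intended code, the tracks $y_s$ and $a_w$ are copies of the tracks $x$ and $a_1$, permuted by $\sigma(s)$ and $\sigma(w)$. The bits of the labels also serve as masks on the data.

For $a,a'\in\{0,1\}^t$, write $a\equiv a'$ if $a'=a$ or $a'=\neg a$. Write $a^\nu$ for bit $\nu$ of $a$. A *link* is a pair $(w,s)\in W\times S$ with $ws\in W$.

**Construction 1.** Fix a test and an integer $t$. The alphabet $\Gamma$ consists of the tuples $\big(x,(y_s)_{s\in S},\mathbf a\big)$ with $x,y_s\in\{0,1\}$ and $\mathbf a=(a_w)_{w\in W}$, $a_w\in\{0,1\}^t$, subject to one restriction:
$$x=0\quad\text{whenever}\quad\{w:a_w\equiv a_1\}\notin\mathcal T.$$
The triples are the following.

| | $f$ | $g$ | $z$ | one for each |
|---|---|---|---|---|
| (K1) | $a_1$ | $a_w$ | $x$ | $w\in W$ |
| (K2) | $x$ | $y_s$ | $a_1$ | $s\in S$ |
| (K3) | $(\mathbf a,\ x\wedge a_w^\nu)$ | $(\mathbf a,\ y_s\wedge a_{ws}^\nu)$ | $x\wedge\neg a_w^\nu$ | link $(w,s)$ and $\nu\in[t]$ |

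**Proposition 1.** *Let $2^t\ge8\#W$ and $\delta=16\#W\cdot2^{-t}$. Let $R$ be the rate of this system.*

1. *If the test has value $1$, then $R\ge t+1-\delta/2$.*
2. *If $R>t+1-\delta$, then the test has value at least $1-K2^{-t/K}$, where $K$ is computable from $\#S$ and $\#W$.*

The proof is in Appendix A. For the second item, (K3) says that the data visible through one mask can be recovered from the data visible through the next. Consequently the map between the masks cannot shrink Hamming distances on average. By (E3) it is close to a permutation of coordinates, up to negations.

### 4.3 Near and far

We now describe what clocks contribute. Fix $k\ge1$ and the formal *conditions* $\top$, $\mathrm{near}_j$ and $\mathrm{far}_j$, for $j\in[k]$. Let $\Theta$ be a finite set of *symbols*. Suppose that each pair of distinct symbols has a set of conditions $\operatorname{cond}(\theta,\theta')=\operatorname{cond}(\theta',\theta)$, and that these sets are not all empty.

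**Construction 2.** Make one *window* of four time units for each ordered pair $(\theta,\theta')$ and each condition in $\operatorname{cond}(\theta,\theta')$. Placed in a fixed order, the windows form a *frame* of duration $D$.

A timed word over $\{\bullet,\circ\}$ is specified by a sequence of $n\ge1$ symbols, one per frame, and by *offsets*
$$0<l_1<m_1<r_1<\dots<l_k<m_k<r_k<1.$$
It has one event at each date $q+o$, where $q\in\{0,\dots,nD-1\}$ and $o$ is $0$ or an offset.

In a window belonging to $(\theta,\theta')$, the symbol of the frame has role $0$ if it is $\theta$, role $1$ if it is $\theta'$, and role $*$ otherwise. The table gives the dates of the events labeled $\bullet$, relative to the start of the window. All other events are labeled $\circ$.

| condition | role $0$ | role $1$ | role $*$ |
|---|---|---|---|
| $\top$ | $0$ | $2$ | $1$ |
| $\mathrm{far}_j$ | $r_j$ | $1+l_j$ | $1$ |
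| $\mathrm{near}_j$ | $l_j,\ 2+r_j$ | $l_j,\ 1+m_j,\ 2+r_j$ | $1,\ 2$ |

These words form the language of a deterministic TA with clocks $x_0,\dots,x_{3k}$. Event number $i$ of each time unit resets $x_i$. In the first time unit its guard is $x_0=0$ for $i=0$, and $x_{i-1}>0\wedge x_0<1$ for $i>0$. Afterwards its guard is $x_i=1$. The finite control checks the sequence of labels.

For two such words, we say that:

- $\top$ always *holds*;
- $\mathrm{far}_j$ *holds* if their intervals $[l_j,r_j]$ are disjoint;
- $\mathrm{near}_j$ *holds* if the offset $m_j$ of one word lies in the interval $(l_j,r_j)$ of the other.

**Lemma 1.** *Two words with $n$ frames are at distance $>1$ if and only if, in some frame, their symbols $\theta,\theta'$ differ and some condition in $\operatorname{cond}(\theta,\theta')$ holds.*

*Proof.* Each interval $[q,q+1)$ with $0\le q<nD$ contains a $\circ$ of both words, so this letter contributes less than $1$. Events $\bullet$ in different windows are more than $1$ apart. Hence the windows can be compared separately.

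The table shows that two equal roles, or $*$ and any role, are at distance at most $1$, whatever the offsets. It remains to compare role $0$ with role $1$. We put primes on the offsets of the second word.

For $\top$ the distance is $2$. For $\mathrm{far}_j$ it is $1+l'_j-r_j$, which exceeds $1$ exactly when $r_j<l'_j$. For $\mathrm{near}_j$, only the event at $1+m'_j$ can be unmatched. Its distances to the two events of the first word are $1+m'_j-l_j$ and $1+r_j-m'_j$. Both exceed $1$ exactly when $l_j<m'_j<r_j$.

The windows of $(\theta',\theta)$ supply the symmetric cases. ∎

For example, take a near window in role $0$ with events at $0.2$ and $2.6$. Role $1$ with offsets $(0.3,0.4,0.5)$ is at distance $1.2$ from it. With the more remote offsets $(0.7,0.8,0.9)$, the distance drops to $0.8$.

### 4.4 From key systems to timed automata

We want the intervals $[l_j,r_j]$ to represent the values of $P_j$. Admissibility then asks each pair of distinct codewords to satisfy $3k$ *clauses*
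$$(f_j,\mathrm{near}_j),\qquad(g_j,\mathrm{near}_j),\qquad(z_j,\mathrm{far}_j)\qquad(j\in[k]).$$
We list them as $(\varphi_c,\kappa_c)$, $c\in[3k]$. Clause $c$ says that the $\varphi_c$-images differ or $\kappa_c$ holds.

This is a conjunction of clauses, whereas Lemma 1 provides a disjunction. To bridge the gap we attach *tags* to the symbols. A pair of tags selects the clause to be checked, and a large set of tag sequences cannot avoid any clause.

Tags are elements of $\{0,1\}^\ell$. Let $p_1<\dots<p_{3k}$ be the first primes above $\sqrt\ell$. Two distinct tags have *color* $c$ if $p_c$ divides their Hamming distance. They have at most one color, since $p_cp_{c'}>\ell$. Put $\rho=(\ell+1)^{p_{3k}}$. By Bertrand's postulate, $\log\rho=O(\sqrt\ell\log\ell)$ for fixed $k$.

**Lemma 2** (after [3]). *Fix $c$ and a family of sequences of $N$ tags. Suppose that any two members have a position where their tags differ and do not have color $c$. Then the family has at most $\rho^N$ members.*

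*Proof.* Over the field with $p=p_c$ elements, consider the matrix with entries $1-|\alpha\oplus\alpha'|^{p-1}$. An entry is $1$ if the tags $\alpha,\alpha'$ are equal or have color $c$, and $0$ otherwise. Each row is a polynomial of degree less than $p$ in the $\ell$ bits of $\alpha'$, so the rank is at most $\rho$. The $N$-th tensor power, restricted to the family, is an identity matrix. ∎

**Construction 3.** Given a key system and a rational $\eta>0$, choose a rational $\mu\in(0,\frac1{6k}]$ with $3k\mu\log\#\Gamma\le\eta$, and put $\Delta=\lceil2/\mu^2\rceil$. For an integer $\beta$ put $\ell=2\beta\lceil\log\#\Gamma\rceil+2$. Choose $\beta$ such that
$$3k\le\eta\beta\qquad\text{and}\qquad3k\Delta\log\rho\le\eta\beta.$$
Every sufficiently large $\beta$ qualifies.

A symbol is a tuple $(\gamma,\alpha_1,\dots,\alpha_\Delta)$, made of a *content* $\gamma\in\Gamma^\beta$ and $\Delta$ tags. For two symbols, each index $e$ with $\alpha_e\ne\alpha'_e$ contributes one condition to their set $\operatorname{cond}$:

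- $\kappa_c$, if $\alpha_e,\alpha'_e$ have color $c$ and $\varphi_c(\gamma)=\varphi_c(\gamma')$;
- $\top$, in all other cases.

Let $\mathcal A$ be the automaton that Construction 2 builds from these symbols, and let $D$ be its frame duration.

**Proposition 2.** *If the key system has rate $R$, then*
$$R-3\eta\ \le\ \frac D\beta\,\mathcal{BC}_1(\mathcal A)\ \le\ R+\eta.$$

The proof is in Appendix B.

### 4.5 Main result

**Theorem 2.** *From a Turing machine $\mathcal M$ one can compute a deterministic meager TA $\mathcal A$ over two letters, and rationals $b_0<b_1$, such that*
$$\mathcal{BC}_1(\mathcal A)\ge b_1\ \text{ if }\mathcal M\text{ halts},\qquad\mathcal{BC}_1(\mathcal A)\le b_0\ \text{ otherwise.}$$

*Proof.* Take the test and $\lambda$ from Thm. 1. Choose $t$ with $2^t\ge8\#W$ and $K2^{-t/K}<\lambda$, and apply Construction 1. By Prop. 1, the rate is at least $t+1-\delta/2$ if $\mathcal M$ halts, and at most $t+1-\delta$ otherwise. Apply Construction 3 with $\eta=\delta/16$. By Prop. 2 we may take
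$$b_0=\frac\beta D\Big(t+1-\frac{15\delta}{16}\Big),\qquad b_1=\frac\beta D\Big(t+1-\frac{11\delta}{16}\Big).$$

For any $\varepsilon$, a word of $\mathcal A$ is described within $\varepsilon$ by its $3k$ rounded offsets and by $3k+1$ binary labels per time unit. Hence $\mathcal{BH}_\varepsilon(\mathcal A)\le3k+1$, and $\mathcal A$ is meager. ∎

**Corollary 1.**

1. *The Main Problem for $\mathcal{BC}$ is unsolvable at $\varepsilon=1$, both for deterministic meager TA over two letters and for deterministic obese TA over three letters.*
2. *For every constant $E$, no algorithm approximates $\mathcal{BC}_1$ within $E$ for deterministic TA over arbitrary finite alphabets.*

*Proof.* 1. An approximation within $(b_1-b_0)/3$ decides halting.

For the obese case, add a third letter on unguarded self-loops, without resets, at all locations. The automaton becomes obese, and we claim that $\mathcal{BC}_1$ increases by exactly $1$. Subsets of a grid with step slightly above $1$ give the lower bound. For the upper bound, group the words by the set of unit intervals that contain the new letter. There are at most $2^{T+1}$ groups, and within a group this letter contributes less than $1$ to the distance.

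2. Give each window of a frame its own marking letter in place of $\bullet$, and superpose all the windows in four time units. At each event date, emit $\circ$ and then the required marking letters in a fixed order. Lemma 1 and Prop. 2 hold with the same proofs, now with $D=4$. The gap is $b_1-b_0=\beta\delta/16$, which exceeds $2E$ for large $\beta$. ∎

Rescaling time gives the same result at every integer precision. It gives it at every rational precision if rational constants are allowed in guards.

## 5 Computing the entropic bandwidth

**Theorem 3.** *The Main Problem for $\mathcal{BH}$ is solvable for all TA, deterministic or not, and all rational $\varepsilon>0$.*

*Proof (ideas).* Scale time so that $\varepsilon$ is an integer. An optimal net can then be chosen with integer dates, so the offsets exploited in Sect. 4 play no part. What remains is to cover a regular language by product sets. Covers of blocks give upper bounds on the rate, and probability distributions on blocks give lower bounds. The two converge to each other. The full proof is in Appendix C. ∎

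In particular, both ends of the interval $[\mathcal{BH}_\varepsilon,\mathcal{BH}_{\varepsilon/2}]$, which contains $\mathcal{BC}_\varepsilon$, are always computable.

## 6 Conclusions

At a prescribed rational precision, the compression rate of a timed automaton can be computed, while its transmission rate in general cannot. This is consistent with [7,8], whose results concern sufficiently small $\varepsilon$. It shows that their computations of the capacitive bandwidth have no extension to all precisions, even within the meager and obese classes.

The negative result has three limits. The number of clocks grows with the Turing machine. The precision must match the integer guards exactly, and we make no claim about nearby precisions. Finally, we exclude a uniform algorithm, but we do not exhibit one automaton whose bandwidth is a noncomputable real. Each of these is a natural next question.

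## A Proof of Proposition 1

We denote the tracks of a word of $\Gamma^n$ by the capitals $X,Y_s,A_w$. We put $\mathbf X=(X,(Y_s)_s)$ and $\mathbf A=(A_w)_w$. Each $A_w$ consists of $t$ bit vectors $A_w^\nu\in\{0,1\}^n$.

### A.1 From an action to a code

Let $\sigma$ be an action on $[n]$ with at most $\theta n$ bad points. Choose any $X\in\{0,1\}^n$ that vanishes on the bad points. Choose any $A:[n]\to\{0,1\}^t$ such that $A(\sigma(w)i)\not\equiv A(i)$ whenever $w\in W$ and $\sigma(w)i\ne i$. Each point is constrained by at most $2\#W$ others, and each of them excludes two labels. So there are at least $(2^t-4\#W)^n$ choices of $A$.

Put $Y_s=X\circ\sigma(s)$ and $A_w=A\circ\sigma(w)$. The set $\{w:A_w(i)\equiv A_1(i)\}$ is the type of $i$, so these tracks form a word of $\Gamma^n$.

On the resulting code, $f$ and $g$ determine each other in every triple. For (K3) this follows from
$$Y_s\wedge A^\nu_{ws}=(X\wedge A_w^\nu)\circ\sigma(s).$$
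Moreover, $f$ and $z$ together determine the word. Thus the code is admissible, with $P=f$. Letting $\theta\to0$ gives
$$R\ge1+\log(2^t-4\#W)\ge t+1-\delta/2,$$
because $\log(1-y)\ge-2y$ for $0\le y\le1/2$. ∎

### A.2 From a code to an action

Let $C\subseteq\Gamma^n$ be admissible with $\log\#C\ge(t+1-\delta)n$, and let $Z=(\mathbf X,\mathbf A)$ be uniform in $C$.

We write $\vartheta$ for a bound of the form $K2^{-t/K}$, where $K$ is computable from $\#S,\#W$ and may change between occurrences. It never depends on $t$, $n$ or $C$. Such bounds cover $\delta$. They are preserved by sums, by multiplication by polynomials in $t$, by square roots and by $h$. Small values of $t$ are absorbed in the final $K$, so we may assume that each $\vartheta$ is at most $1/2$.

**Step 1: entropy estimates.** In each triple, $P$ is a function of $f$ and also of $g$, and $Z$ is a function of $(P,z)$.

For (K1) this gives $H(P)\ge(t-\delta)n$. Hence
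$$H(A_w\mid A_1)\le H(A_w\mid P)=H(A_w)-H(P)\le\delta n,$$
and symmetrically $H(A_1\mid A_w)\le\delta n$. In the same way, (K2) gives $H(Y_s\mid X)\le\delta n$. Therefore, for every $w$,
$$H(\mathbf A\mid A_w)\le\vartheta n,\qquad H(\mathbf X\mid X)\le\vartheta n.\tag{1}$$
In particular $H(\mathbf A)\le(t+\vartheta)n$ and $H(\mathbf X)\le(1+\vartheta)n$. Subtracting these from $H(Z)$ and using (1) again, we get
$$H(A_w\mid\mathbf X)\ge(t-\vartheta)n,\qquad H(X\mid\mathbf A)\ge(1-\vartheta)n.\tag{2}$$

For a triple (K3), put $A=A_w^\nu$ and $B=A_{ws}^\nu$. Since $H(z\mid\mathbf A)\le n-\mathbb E|A|$, (2) gives $H(P\mid\mathbf A)\ge\mathbb E|A|-\vartheta n$. Also $H(X\wedge A\mid\mathbf A)\le\mathbb E|A|$. Hence
$$H(X\wedge A\mid\mathbf A,Y_s\wedge B)\le H(X\wedge A\mid\mathbf A,P)=H(X\wedge A\mid\mathbf A)-H(P\mid\mathbf A)\le\vartheta n.\tag{3}$$

By (2) and (E2), for each $w$ we can adjoin a uniform $U_w\in\{0,1\}^{tn}$, independent of $\mathbf X$, with
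$$\mathbb E|A_w\oplus U_w|\le\vartheta n.\tag{4}$$
In particular, each $\mathbb E|A_w^\nu|$ is within $\vartheta n$ of $n/2$.

**Step 2: distances do not shrink.**

**Lemma 3.** *Let $(w,s)$ and $(w',s)$ be links, and let $\nu,\nu'\in[t]$. Let $(Z,U)$ and $(Z',U')$ be jointly distributed, with the laws of $(Z,U_w)$ and $(Z,U_{w'})$ respectively. Suppose that $Z$ and $Z'$ have the same component $\mathbf X$, and that $(U,U')$ is independent of it. Put $B=A_{ws}^\nu(Z)$ and $B'=A_{w's}^{\nu'}(Z')$. Then*
$$\mathbb E|B\oplus B'|\ge\mathbb E|U^\nu\oplus (U')^{\nu'}|-\vartheta n.$$

*Proof.* Put $A=A_w^\nu(Z)$, $A'=A_{w'}^{\nu'}(Z')$ and $\mathbf M=(\mathbf A(Z),\mathbf A(Z'))$. By (4), (E1) and (1), we have $H(\mathbf M\mid U,U')\le\vartheta n$. Independence and (2) then give
$$H(X\mid\mathbf M)\ge H(X\mid U,U')-H(\mathbf M\mid U,U')\ge(1-\vartheta)n.$$
Given $\mathbf M$, the bits of $X$ outside $A\vee A'$ have entropy at most $n-\mathbb E|A\vee A'|$. So
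$$H\big(X\wedge(A\vee A')\mid\mathbf M\big)\ge\mathbb E|A\vee A'|-\vartheta n.$$
On the other hand, (3) holds for both $Z$ and $Z'$, which share $X$ and $Y_s$. Hence the same entropy is at most
$$H\big(Y_s\wedge(B\vee B')\mid\mathbf M\big)+\vartheta n\le\mathbb E|B\vee B'|+\vartheta n.$$

Now $2|A\vee A'|=|A|+|A'|+|A\oplus A'|$, and likewise for $B,B'$. All four vectors have expected weight within $\vartheta n$ of $n/2$. Thus $\mathbb E|B\oplus B'|\ge\mathbb E|A\oplus A'|-\vartheta n$, and (4) concludes. ∎

**Step 3: one permutation per generator.** Fix $s$. Adjoin a random seed $\omega_s$, independent of all the variables of Step 1, with two independent parts:

- a uniform $U^-\in\{0,1\}^{(t-1)n}$;
- a table that contains, for each possible value of $(\mathbf X,U_1)$, a sample of $Z$ conditioned on that value.

Put $\zeta=(\mathbf X,\omega_s)$. For $V\in\{0,1\}^n$, let $Z[V]$ be the table entry at $(\mathbf X,(V,U^-))$, where $V$ is the first of the $t$ bit vectors. If $V$ is uniform and independent of $\zeta$, then $(Z[V],(V,U^-))$ has the law of $(Z,U_1)$. Define $G(V)=A_s^1(Z[V])$. The function $G$ is determined by $\zeta$.

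Take $V,V'$ as in (E3), independent of $\zeta$. Apply Lemma 3 to $Z[V]$ and $Z[V']$, with the link $(1,s)$ and $\nu=\nu'=1$. It gives
$$\mathbb E|G(V)\oplus G(V')|\ge(3/4-\vartheta)n.$$
Apply (E3) to every output bit of $G$, for every value of $\zeta$. We obtain a map $p:[n]\to[n]$ and a vector $e\in\{0,1\}^n$, both functions of $\zeta$, with
$$\mathbb E|G(V)\oplus(V\circ p)\oplus e|\le\vartheta n.\tag{5}$$

We show that the same $p$ and $e$ serve every link $(w,s)$ and every $\nu$. The vector $V=\neg U_w^\nu$ is uniform and independent of $\zeta$. Apply Lemma 3 to $(Z,U_w)$ and $(Z[V],(V,U^-))$. It gives $\mathbb E|A_{ws}^\nu\oplus G(V)|\ge(1-\vartheta)n$. Together with (5), this yields
$$\mathbb E|A_{ws}^\nu\oplus(U_w^\nu\circ p)\oplus e|\le\vartheta n.\tag{6}$$

The seed is independent of $Z$, so (2) gives $H(A_{ws}^\nu\mid\zeta)\ge(1-\vartheta)n$. By (6) and (E1), this entropy is at most $\mathbb E\,\#p([n])+\vartheta n$. Hence $p$ can be turned into a permutation $\sigma(s)$, still a function of $\zeta$, by changing at most $\vartheta n$ values on average.

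In (6), replace $p$ by $\sigma(s)$, and then replace $U_w$ by $A_w$ using (4). Since $e$ does not depend on $\nu$, summing over $\nu$ gives, for every link $(w,s)$,
$$\mathbb E\,\#\{i:A_{ws}(i)\not\equiv A_w(\sigma(s)i)\}\le\vartheta n.\tag{7}$$

**Step 4: most points are good.** Perform Step 3 for all generators, with independent seeds. This defines a random action $\sigma$, which is independent of $U_1$. Below, "most $i$" means all but at most $\vartheta n$ positions in expectation.

The set $W$ is prefix-closed and each $\sigma(s)$ is a bijection. So (7) and induction on the length of $w\in W$ give $A_w(i)\equiv A_1(\sigma(w)i)$ for most $i$. When $w$ ends with $s^{-1}$, the induction uses the link $(w,s)$ backwards.

By (4), we have $A_1(i)=U_1(i)$ and $A_1(\sigma(w)i)=U_1(\sigma(w)i)$ for most $i$. Given $\sigma$ with $\sigma(w)i\ne i$, the probability that $U_1(\sigma(w)i)\equiv U_1(i)$ is $2^{1-t}$. Consequently, for most $i$, the type of $i$ equals $\{w:A_w(i)\equiv A_1(i)\}$.

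The positions where this last set is outside $\mathcal T$ are determined by $\mathbf A$, and $X$ vanishes there. Their expected number is therefore at most $n-H(X\mid\mathbf A)\le\vartheta n$. Thus most points are good, and some realization of $\sigma$ has at least $(1-\vartheta)n$ good points. ∎

## B Proof of Proposition 2

### B.1 Lower bound

Take an admissible code of rate at least $R-\eta$. Its powers give, for arbitrarily large $n$, admissible codes $C\subseteq(\Gamma^\beta)^n$ with $\log\#C\ge\beta n(R-\eta)$. We make three preparations.

*Thinning.* For each clause $c$, join two values of $\varphi_c$ on $C$ when they differ in at most $\mu n$ of the $n$ blocks. Every closed neighborhood in this graph has size at most $J=2^n(\#\Gamma)^{\beta\mu n}$. So the values split into at most $J$ independent sets. Keep a largest set $C'$ of codewords that fall in the same independent set for every $c$. Then
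$$\log\#C'\ge\log\#C-3k\log J\ge\beta n(R-3\eta).$$
For $u,v\in C'$, the set $I_c$ of blocks where $\varphi_c(u)$ and $\varphi_c(v)$ differ is either empty or larger than $\mu n$.

*Spreading.* There are permutations $\pi_1,\dots,\pi_\Delta$ of $[n]$ such that, for all $I,I'\subseteq[n]$ of size at least $\mu n$, some $\pi_e(I)$ meets $I'$. Indeed, one random permutation fails for a given pair with probability at most $(1-\mu)^{\mu n}\le\exp(-\mu^2n)$, and $4^n\exp(-\Delta\mu^2n)<1$.

*Tagging.* Give each $u\in C'$ a sequence $\tau(u)$ of $n$ tags, so that any two sequences differ in more than $n/2$ positions. This can be done greedily. Each choice excludes at most $2^{n+\ell n/2}$ of the $2^{\ell n}$ sequences, and $2^{\ell n/2-n}\ge(\#\Gamma)^{\beta n}$.

Now associate with $u\in C'$ the timed word whose $i$-th symbol is
$$\big(u_i,\ \tau(u)_{\pi_1(i)},\dots,\tau(u)_{\pi_\Delta(i)}\big).$$
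For its offsets, assign disjoint nondegenerate closed subintervals of $(\frac{j-1}k,\frac jk)$ to the values of $P_j$. Let $[l_j,r_j]$ be the interval of $P_j(u)$, and let $m_j$ be its midpoint. Then $\mathrm{near}_j$ holds exactly when the values of $P_j$ agree, and $\mathrm{far}_j$ exactly when they differ.

Let $u\ne v$ be in $C'$. By admissibility, $\kappa_c$ holds whenever $I_c$ is empty. For each nonempty $I_c$, the set $\bigcup_e\pi_e(I_c)$ misses fewer than $\mu n$ indices. Since $3k\mu\le1/2$, some index $q$ lies in all these unions and satisfies $\tau(u)_q\ne\tau(v)_q$. There are three cases for this pair of tags.

- It has no color. Then it contributes $\top$ in frame $\pi_1^{-1}(q)$.
- It has color $c$ and $I_c\ne\emptyset$. Then $q=\pi_e(i)$ for some $e$ and some $i\in I_c$, and the pair contributes $\top$ in frame $i$.
- It has color $c$ and $I_c=\emptyset$. Then it contributes $\kappa_c$ in frame $\pi_1^{-1}(q)$, and $\kappa_c$ holds.

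By Lemma 1 the timed words form a $1$-separated set. Their durations are below $nD$, so $\mathcal{BC}_1(\mathcal A)\ge\beta(R-3\eta)/D$. ∎

### B.2 Upper bound

In an arbitrary separated set the intervals may overlap in any way. A standard dyadic argument removes this difficulty.

**Lemma 4.** *Any family of $M$ closed intervals has a subfamily of at least $M/(1+\log M)$ intervals on which intersection is an equivalence relation.*

*Proof.* Number the distinct left endpoints increasingly from $1$. Each interval contains a nonempty run of consecutively numbered endpoints. Its *anchor* is the unique one whose number is divisible by the highest power of $2$. Keep the intervals for which this power takes its most frequent value.

Two kept intervals with the same anchor intersect. If two with different anchors intersected, one of them would contain an endpoint between the anchors whose number is divisible by a higher power of $2$. This contradicts the choice of its anchor. ∎

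Consider a $1$-separated set of $M$ words with $n$ frames, and fix a description of each by symbols and offsets. By Lemma 1, $M\le(\#\Theta)^n$. Apply Lemma 4 successively for $j=1,\dots,k$, and let $P_j$ be the intersection class of $[l_j,r_j]$. On the remaining words, $\mathrm{near}_j$ implies equal values of $P_j$, and $\mathrm{far}_j$ implies different values.

Fix a clause $c$. Consider a subset whose contents have the same $\varphi_c$-image, and on which $\kappa_c$ fails for every pair. In this subset, a pair of tags of color $c$ contributes only the false condition $\kappa_c$. By Lemma 1, any two of its words have a position where their tags differ and do not have color $c$. By Lemma 2 the subset has at most $\Lambda=\rho^{\Delta n}$ words. This has two consequences.

- Each fiber of $f_j$ or $g_j$ meets at most $\Lambda$ classes of $P_j$, as one sees by choosing one word from each class. Number these classes within the fiber.
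- Each fiber of $(P_j,z_j)$ contains at most $\Lambda$ words. Number these words within the fiber.

Every word thus receives $3k$ numbers in $[\Lambda]$. Keep the words with the most frequent tuple of numbers. They satisfy both implications of Def. 3. In particular their contents are distinct, and form an admissible code in $\Gamma^{\beta n}$. Therefore
$$\log M\le\beta nR+3k\Delta n\log\rho+k\log(1+n\log\#\Theta)\le\beta n(R+\eta)+O(\log n).$$

A word of duration at most $T$ has at most $(T+1)/D$ frames. Summing over the number of frames gives $\mathcal{BC}_1(\mathcal A)\le\beta(R+\eta)/D$. ∎

## C Proof of Theorem 3

Let $\varepsilon=p/q$. Multiplying all constants by $q$ gives a TA $\mathcal A'$ with $\mathcal{BH}_\varepsilon(\mathcal A)=q\,\mathcal{BH}_p(\mathcal A')$. So assume that $\varepsilon=p$ is a positive integer. Write $L_{<n}$ for the set of accepted words of duration less than $n$. Since $L_{<n}\subseteq L_n\subseteq L_{<n+1}$, the bandwidth equals $\limsup_n\mathcal H_p(L_{<n})/n$.

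### C.1 Integer nets

**Lemma 5.** *$L_{<n}$ has a $p$-net of minimum size in which all dates are integers.*

*Proof.* Take a minimum net, which is finite. Choose $0<\xi<\xi'<1$ such that no date in the net has its fractional part in $[\xi,\xi']$. Let $\psi$ be $0$ on $[0,\xi]$, be $1$ on $[\xi',1]$, and be affine in between. Extend it by $\psi(t+1)=\psi(t)+1$. Then $\psi$ sends the dates of the net to integers. As it is monotone, $|t-t'|\le p$ implies $|\psi(t)-\psi(t')|\le p$.

Let $\chi$ fix the integers and send every other real to its unique $\psi$-preimage. It is strictly increasing and commutes with adding $1$. So it preserves every comparison between a difference of dates and an integer. All constraints along a run are such comparisons, if an initial clock value $x$ is read as a reset at date $-x$.

Hence $u\in L_{<n}$ implies $\chi(u)\in L_{<n}$. If $v$ is a net element with $d(\chi(u),v)\le p$, then $d(u,\psi(v))\le p$. So the image of the net under $\psi$ is again a net. ∎

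### C.2 Reduction to a regular language

The *view* of a timed word at an integer $i$ records, for each integer $o$ with $|o|\le2p$, the set of letters at date $i+o$ and the set of letters in $(i+o,i+o+1)$. Views form a finite alphabet $\Pi$.

Let $K_n\subseteq\Pi^n$ consist of the sequences of views at $0,\dots,n-1$ of the words of $L_{<n}$. The language $K=\bigcup_nK_n$ is effectively regular. To see this, add a heartbeat at every integer date, as in [8], and record in each letter whether its date is an integer. Then $K$ is the image of the untimed language under a finite transducer.

A set $E\subseteq\Sigma\times\{-p,\dots,p\}$ *fits* a word at $i$ if:

- for each event $(a,t)$ with $i\le t<i+1$, some $(a,o)\in E$ satisfies $|t-i-o|\le p$;
- for each $(a,o)\in E$, some event $(a,t)$ satisfies $|t-i-o|\le p$.

This depends only on the view at $i$. For sets $E_0,\dots,E_{n-1}$, the sequences of views that they fit, position by position, form a *box*. Every sequence lies in some box: use $o=0$ for each letter occurring in $[i,i+1)$. Let $N(F)$ be the least number of boxes covering $F\subseteq\Pi^n$.

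We claim that $\mathcal H_p(L_{<n})=\log N(K_n)$. A word $v$ with integer dates defines the sets
$$E_i=\{(a,o):|o|\le p,\ (a,i+o)\text{ is an event of }v\}.$$
They fit every word within distance $p$ of $v$. Conversely, a box defines the word with the events $(a,\max(0,i+o))$ for $(a,o)\in E_i$. This word is within distance $p$ of every word of $L_{<n}$ whose views lie in the box. Lemma 5 now proves the claim.

### C.3 Two converging bounds

Take a trim finite automaton for $K$, with $s$ states. For a strongly connected component $Q$, let $F_n^Q$ be the set of labels of its paths of length $n$. Put $N_n=\max_QN(F_n^Q)$. This integer is computable, and $1\le N_n\le(\#\Pi)^n$. We show that
$$\frac{\log N_n-\log\big(s^2(1+n\ln\#\Pi)\big)}{n+s}\ \le\ \mathcal{BH}_p(\mathcal A)\ \le\ \frac{\log(sN_n)}n.\tag{8}$$

*Upper bound.* Cut an accepting path of length $m$ into blocks of length $n$ and a remainder. Fewer than $s$ blocks contain a change of component. Every other block has its label in $\bigcup_QF_n^Q$, which is covered by $sN_n$ boxes. Products of boxes are boxes, so
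$$N(K_m)\le(m+1)^s(\#\Pi)^{(s+1)n}(sN_n)^{m/n}.$$
Letting $m\to\infty$ gives the upper bound.

*Lower bound.* Choose $Q$ attaining $N_n$. By (E4), some distribution on $F_n^Q$ gives each box mass at most $(1+n\ln\#\Pi)/N_n$. For some states $q,q'\in Q$, the labels of paths from $q$ to $q'$ have total mass at least $1/s^2$. After conditioning on these labels, each box has mass at most
$$\theta=s^2(1+n\ln\#\Pi)/N_n.$$

Concatenate $m$ independent samples, joined by a fixed path from $q'$ to $q$ of length less than $s$. Add a fixed initial path and a fixed final path. This gives a distribution on some $K_{m'}$, with $m'\le m(n+s)+2s$, in which each box has mass at most $\theta^m$. Hence $N(K_{m'})\ge\theta^{-m}$. This proves the lower bound when $\theta<1$, and the bound is trivial otherwise.

Both sides of (8) are computable, and their difference is $O((\log n)/n)$. The algorithm increases $n$ until this difference is below the requested accuracy. ∎
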